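# THE OPTIMAL CONVERGENCE RATE FOR ILL-CONDITIONED EQUATIONS WITH AN INEXACT TRANSPOSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system $F(x)=0$ is to be solved by calling $F$ and a routine $W$ that imitates the transposed Jacobian. We assume that $F(x)$ and $W(y)$ differ from $K(x-x^*)$ and $K^Ty$ by errors with known norm bounds. The matrix $K$ is inaccessible, and its singular values lie in a known interval with endpoint ratio $\kappa$. The errors may be nonlinear and may change from call to call. We determine exactly the best convergence factor that can be guaranteed independently of the dimension. Linear iterations with memory come arbitrarily close to it, and no randomized method does better, even on linear problems with fixed errors. For fixed relative errors $\eta_1,\eta_2<1$, $\kappa\ge2$ and accuracy $\varepsilon\le1/(2\kappa)$, the optimal number of calls has the order $\kappa^p\ln(1/\varepsilon)$, where $p=\pi/(\arccos\eta_1+\arccos\eta_2)$. For an absolute error in $W$ alone, the sharp threshold is the lower bound on the singular values.

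**Key words:** nonlinear equations, weighting matrix, unmatched transpose, Chebyshev acceleration, oracle complexity.

Vaarmann [1] treats ill-conditioned nonlinear systems by multiplying the residual by a weight. For large problems he builds the weight from the transposed Jacobian and a Neumann series, and he suggests Chebyshev acceleration. For a linear problem, acceleration reduces the number of products per digit from the order $\kappa^2$ to the order $\kappa$. Often, however, the available weight is not the true transpose, because it has been frozen at an earlier point or comes from a separately discretized adjoint. We determine how much of the acceleration any method can then retain.

## METHODS

We consider the equation

$$F(x)=0,\qquad F:R^n\to R^m,\quad m\ge n,\tag{1}$$

together with a routine $W:R^m\to R^n$. All norms are Euclidean. Fix $0<\mu<L$ and put $\kappa=L/\mu$. Fix also continuous functions $\varphi,\psi:[0,L]\to[0,\infty)$ with $\varphi(\sigma)<\sigma$ on $[\mu,L]$. A problem is *admissible* if there are a point $x^*$ and a real $m\times n$ matrix $K$ such that

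1° the $n$ singular values of $K$ lie in $[\mu,L]$;

2° $\|F(x)-K(x-x^*)\|\le\|\Phi(x-x^*)\|$ for all $x$, where $\Phi=\varphi((K^TK)^{1/2})$;

3° $\|W(y)-K^Ty\|\le\|\Psi y\|$ for all $y$, where $\Psi=\psi((KK^T)^{1/2})$.

Then $x^*$ is the only solution of (1). No continuity of $F$ or $W$ is required, and each reply may depend on all earlier calls. A problem is *linear* if $F(x)=A(x-x^*)$ and both $A$ and $W$ are fixed matrices. Direct sums and orthogonal changes of variables preserve admissibility.

A *method* knows $\mu,L,\varphi,\psi$ and the dimensions. It calls $F$ and $W$ at arbitrary vectors, chosen adaptively and possibly at random. It has no access to $K$.

Let $\Omega\subset\mathbb C$ be the set of eigenvalues of $WA$ over all linear admissible problems of all dimensions. Identifying $R^2$ with $\mathbb C$ shows that

$$(\sigma+\epsilon_1)(\sigma+\epsilon_2)\in\Omega\quad\text{if }\ \sigma\in[\mu,L],\ |\epsilon_1|\le\varphi(\sigma),\ |\epsilon_2|\le\psi(\sigma).\tag{2}$$

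With $P$ ranging over complex polynomials, define

$$M_k=\min_{\deg P\le k,\ P(0)=1}\ \sup_\Omega|P|,\qquad \rho_*=\inf_{k\ge1}M_k^{1/k}=\lim_{k\to\infty}M_k^{1/k}.\tag{3}$$

**1.** We shall use the iteration

$$y_k=\sum_{j=0}^k a_jF(x_{k-j}),\qquad x_{k+1}=x_k-\sum_{j=0}^k b_jW(y_{k-j})\tag{4}$$

with real coefficients. Earlier replies are reused, so one step costs one call of each routine.

Let $Z$ be the compact set of triples $(\sigma,u,y)$, where $u,y\in\mathbb C$, $|u|^2+|y|^2=1$, and either $\sigma\in[\mu,L]$ or $\sigma=u=0$. For $\zeta\in\mathbb C$ put

$$Q_1=|y-\sigma u|^2-\varphi(\sigma)^2|u|^2,\qquad Q_2(\zeta)=|\zeta u-\sigma y|^2-\psi(\sigma)^2|y|^2.$$

For vectors $u\in\mathbb C^n$ and $y\in\mathbb C^m$, summing these forms over the singular coordinates of $K$ gives

$$\|y-Ku\|^2-\|\Phi u\|^2\quad\text{and}\quad\|\zeta u-K^Ty\|^2-\|\Psi y\|^2.\tag{5}$$

The triples with $\sigma=0$ account for $\ker K^T$.

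**Lemma 1.** *A number $\zeta$ lies outside $\Omega$ if and only if $Q_1+tQ_2(\zeta)>0$ on $Z$ for some $t>0$. The set $\Omega$ is compact, connected and symmetric about the real axis.*

**Proof.** If $WAu=\zeta u$ with $u\ne0$, both expressions (5) are nonpositive for $y=Au$. Hence no such $t$ exists.

Conversely, suppose that no such $t$ exists. Then the compact convex hull of the values $(Q_1,Q_2)$ on $Z$ meets the quadrant $(-\infty,0]^2$. Otherwise separation would give a combination of $Q_1,Q_2$ with nonnegative coefficients that is positive on $Z$, and a small change would make both coefficients positive.

Write a point of the intersection as a convex combination, with weights $m_i$, of the values at $(\sigma_i,u_i,y_i)$. Let $K$ be diagonal with the nonzero entries $\sigma_i$, and append a zero row for each $\sigma_i=0$. The vectors $u=(\sqrt{m_i}\,u_i)$ and $y=(\sqrt{m_i}\,y_i)$ make both expressions (5) nonpositive. Also $u\neq0$, since otherwise the first expression equals one. Set

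$$A=K+\frac{(y-Ku)(\Phi u)^*\Phi}{\|\Phi u\|^2},\qquad W=K^T+\frac{(\zeta u-K^Ty)(\Psi y)^*\Psi}{\|\Psi y\|^2},$$

omitting a fraction if its denominator vanishes. Regarded as real matrices of twice the size, these are admissible. Since $Au=y$ and $Wy=\zeta u$, we get $\zeta\in\Omega$.

The criterion shows that the complement of $\Omega$ is open. Boundedness and symmetry are clear. Shrinking $A-K$ and $W-K^T$ to zero joins every eigenvalue to $[\mu^2,L^2]$ by a path in $\Omega$. ∎

We need the following classical fact about compact connected sets with more than one point (see [2, 3]). If $\rho_*<1$, then zero lies in the unbounded component of the complement of $\Omega$. Moreover, there is a conformal map $\zeta_*$ of the unit disc onto this component, infinity included, such that

$$\zeta_*(0)=\infty,\qquad\zeta_*(\rho_*)=0.\tag{6}$$

By uniqueness, $\zeta_*$ commutes with complex conjugation.

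For $0<\rho<1$ we associate with (4) the functions

$$a(z)=\sum_j a_j(z/\rho)^j,\qquad b(z)=\sum_j b_j(z/\rho)^j,\qquad \zeta(z)=\frac{z-\rho}{z\,a(z)b(z)}.\tag{7}$$

**Lemma 2.** *Let $a$ and $b$ be holomorphic and free of zeros near the closed unit disc. Suppose that*

*(i) $\zeta(z)\notin[\mu^2,L^2]$ for $0<|z|\le1$;*

*(ii) for some $\omega,\gamma>0$ and all $|z|=1$, we have $Q_1+\omega|a(z)|^2Q_2(\zeta(z))\ge\gamma$ on $Z$.*

*Then, for every admissible problem, (4) satisfies $\|x_k-x^*\|\le C_0\rho^k\|x_0-x^*\|$, where*

$$C_0=\frac{2\omega}{\gamma(1-\rho)}\max_{|z|=1}|a|^2|\zeta|(|\zeta|+L).$$

**Proof.** Put $u_k=x_k-x^*$, and let $f_k,g_k$ be the replies of $F,W$ at step $k$. Fix $N$. From step $N$ on, replace the replies by $Ku_k$ and $K^Ty_k$. This leaves $u_N$ unchanged and preserves the inequalities in 2° and 3°.

Write $\hat u(z)=\sum u_k(z/\rho)^k$, and similarly for the other sequences. As formal series,

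$$\hat y=a\hat f,\qquad zb\,\hat g=(z-\rho)\hat u+\rho u_0.\tag{8}$$

The series $r_1=\hat f-K\hat u$ and $r_2=\hat g-K^T\hat y$ are polynomials, and

$$[(z-\rho)I-zab\,K^TK]\,\hat u=zb(aK^Tr_1+r_2)-\rho u_0.$$

By (i), the matrix on the left is invertible for $|z|\le1$. Hence all the series converge near the closed disc.

Let $\int$ denote the mean over the unit circle. Parseval's identity and 2°, 3° give

$$\int\bigl(\|\hat f-K\hat u\|^2-\|\Phi\hat u\|^2\bigr)\le0,\qquad \int|a|^2\bigl(\|\hat g/a-K^T\hat f\|^2-\|\Psi\hat f\|^2\bigr)\le0.$$

By (8), $\hat g/a=\zeta\hat u+d$ with $d=\rho\zeta u_0/(z-\rho)$. Add the first inequality to $\omega$ times the second, and apply (ii) in singular coordinates. With $S^2=\int(\|\hat u\|^2+\|\hat f\|^2)$, this yields

$$\gamma S^2\le2\omega\int|a|^2\,\|d\|\,\|\zeta\hat u-K^T\hat f\|\le\gamma C_0\|u_0\|S.$$

Therefore $\rho^{-N}\|u_N\|\le S\le C_0\|u_0\|$. ∎

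**Remark 1.** By induction on $N$, condition 2° is needed only for $\|x-x^*\|\le C_0\|x_0-x^*\|$. If $\psi(0)=0$, one may also add to $F$ a constant residual from $\ker K^T$, since both $K^T$ and $\Psi$ annihilate it. The limit then solves the weighted equation $K^TF(x)=0$.

**Theorem 1.** *The number $\rho_*$ is the optimal dimension-independent convergence factor for admissible problems, in the following sense.*

*(a) For every $\rho\in(\rho_*,1)$ there are coefficients in (4) and a constant $C$, depending only on $\mu,L,\varphi,\psi,\rho$, such that for every admissible problem*

$$\|x_k-x^*\|\le C\rho^k\|x_0-x^*\|.$$

*(b) For any integers $0\le k\le T$ there is a random linear admissible problem, of sufficiently large dimension, with $\|x^*\|=1$ and the following property. If a method makes at most $T$ calls in all and calls one of the two routines at most $k$ times, then with probability at least $0.99$ its output $x$ satisfies*

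$$\|x-x^*\|\ge\tfrac12\rho_*^k.$$

**Proof.** (a) Take $\zeta(z)=\zeta_*(z\rho_*/\rho)$. Near the closed unit disc this function omits $\Omega$. Its only pole is at $0$, its only zero is at $\rho$, and both are simple.

For $|z|=1$, let $I_z$ be the set of $t>0$ such that $Q_1+tQ_2(\zeta(z))>0$ on $Z$. By Lemma 1 it is a nonempty interval. Further, $I_{\bar z}=I_z$, and the set $\{(z,t):t\in I_z\}$ is open. A partition of unity gives a continuous selection $t(z)\in I_z$. After averaging $t(z)$ with $t(\bar z)$ and approximating uniformly, we may take this selection to be a positive even trigonometric polynomial.

By the Fejér–Riesz theorem, $t=|a|^2$ for a real polynomial $a$ without zeros in the closed disc. Put $b=(z-\rho)/(za\zeta)$. The hypotheses of Lemma 2 now hold with $\omega=1$, and compactness provides $\gamma>0$.

(b) We first construct a problem that is hard for polynomials. Let $P_0$ attain $M_k$. The characterization of best uniform approximation [4] gives finitely many $\zeta_i\in\Omega$ with $|P_0(\zeta_i)|=M_k$, and weights $m_i>0$ with sum one, such that

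$$\sum_i m_i\overline{P_0(\zeta_i)}\,\zeta_i^j=0,\qquad j=1,\dots,k.$$

Hence $\sum m_i|P(\zeta_i)|^2\ge M_k^2$ for all $P$ in (3).

For each $i$, take a linear problem with the eigenvalue $\zeta_i$ and a complex unit eigenvector $v_i$. Regard $v_i$ as a real vector for two copies of that problem. Let $(A,W)$ be the direct sum of these doubled problems, with $A$ of size $m\times n$, and put $v=\bigoplus\sqrt{m_i}\,v_i$. Then

$$\|P(WA)v\|\ge\rho_*^k\quad\text{for all real }P\text{ with }\deg P\le k,\ P(0)=1.\tag{9}$$

Next we hide the coordinates. Let $w\in R^M$ be a fixed unit vector, and let $U,V$ be independent uniformly distributed orthogonal matrices. The method receives the routines

$$x\mapsto U(A\otimes I_M)(V^Tx-v\otimes w),\qquad y\mapsto V(W\otimes I_M)U^Ty.$$

The solution is $x^*=V(v\otimes w)$.

The matrices $U,V$ can be drawn during the run. Suppose that $V$ has so far been fixed on a subspace $X$, and $U$ on a subspace $Y$. Initially $X$ and $Y$ are zero. Conditionally on the past, both matrices are uniform among the orthogonal extensions. There are two ways in which $X$ grows.

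- If $V^T$ is needed on a unit vector orthogonal to $VX$, we generate its value by normalizing the projection of a fresh standard Gaussian vector onto $X^\perp$. This adjoins the Gaussian vector to $X$.
- If $V$ is needed on a vector outside $X$, we adjoin that vector to $X$ and draw its image using separate randomness.

The same applies to $U$ and $Y$. Including the final evaluation of $V^Tx$, at most $T+1$ Gaussian vectors of the first kind are used in each space. Draw them in advance and write them as matrices with rows in $R^M$. Let $G$ be the span of all these rows, and $\Pi$ the orthogonal projector onto $G^\perp$. The expectation of $\|w-\Pi w\|^2$ is at most $(T+1)(m+n)/M$. For large $M$, therefore, $\|\Pi w\|\ge1/2$ with probability at least $0.99$.

Put

$$X_i=\operatorname{span}\{(WA)^lv:1\le l\le i\},\qquad Y_j=\operatorname{span}\{A(WA)^lv:0\le l<j\}.$$

By induction on the calls,

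$$X\subset X_i\otimes w+R^n\otimes G,\qquad Y\subset Y_j\otimes w+R^m\otimes G.$$

Here $i=j=0$ initially, a call of $F$ sets $j=i+1$, and a call of $W$ sets $i=j$. Thus $i\le k$ at the end. For some $P$ as in (9) we obtain

$$(I\otimes\Pi)(V^Tx-v\otimes w)=-P(WA)v\otimes\Pi w.$$

Consequently $\|x-x^*\|\ge\rho_*^k\|\Pi w\|$. ∎

**Remark 2.** Suppose that $\xi$ is holomorphic near the closed unit disc, except for a simple pole at zero. If $\xi$ maps the unit circle into $\Omega$ and $\xi(r)=0$ for some $r\in(0,1)$, then $\rho_*\ge r$. This follows from the maximum principle applied to $z^kP(\xi(z))$.

**2.** We now take *relative errors*, $\varphi(\sigma)=\eta_1\sigma$ and $\psi(\sigma)=\eta_2\sigma$. Conditions 2° and 3° become

$$\|F(x)-K(x-x^*)\|\le\eta_1\|K(x-x^*)\|,\qquad\|W(y)-K^Ty\|\le\eta_2\|K^Ty\|.\tag{10}$$

After dividing $F,W,K$ by $\mu$, we have $\mu=1$ and $L=\kappa$. For $\eta_1,\eta_2<1$ put

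$$p=\frac{\pi}{\arccos\eta_1+\arccos\eta_2}.$$

In this case the coefficients can be given explicitly. Define

$$\ell=1+\ln\kappa,\qquad\vartheta_i=\arcsin\eta_i+\frac{\arccos\eta_i}{2\ell},\qquad\vartheta=\vartheta_1+\vartheta_2,\qquad\alpha=2-\frac{2\vartheta}{\pi},$$

$$\nu=\cos\vartheta_1\cos\vartheta_2,\quad\tau=\frac1{300\kappa^2},\quad h=\frac13\Bigl(\frac{\nu^2\tau}{32}\Bigr)^{1/\alpha},\quad q=\frac{1-h}{1+h},\quad\rho=\frac{4-\alpha h}{4+\alpha h}.$$

In (7) take

$$a(z)=(1-qz)^{-\alpha/2}e^{-z},\qquad b(z)=\tau(1-\rho z)a(z).\tag{11}$$

Let $N(\varepsilon)$ be the least number of calls with which some method achieves $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$, with probability at least $1/2$, on every admissible problem of every dimension.

**Theorem 2.** *Let $\kappa\ge2$, and let the errors be given by (10) with $0\le\eta_1,\eta_2\le\bar\eta<1$. Then*

$$\rho_*\ge\frac{\kappa^p-1}{\kappa^p+1},$$

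*and the method (4), (11) satisfies*

$$\|x_k-x^*\|\le C\kappa^{p+5}\exp(-ck/\kappa^p)\,\|x_0-x^*\|.\tag{12}$$

*Consequently, for $0<\varepsilon<1/2$,*

$$\tfrac12(\kappa^p-1)\ln\frac1{2\varepsilon}\ \le\ N(\varepsilon)\ \le\ C\kappa^p\ln\frac\kappa\varepsilon.\tag{13}$$

*The positive constants $c,C$ depend only on $\bar\eta$.*

**Proof.** Put $r=(\kappa^p-1)/(\kappa^p+1)$ and $\nu_0=\sqrt{(1-\eta_1^2)(1-\eta_2^2)}$, and consider

$$\xi(z)=\nu_0(1-r)^{-2/p}(1-r/z)(1-rz)^{2/p-1}.$$

On the unit circle,

$$1\le|\xi|/\nu_0\le\kappa^2,\qquad|\arg\xi|\le\pi-\pi/p=\arcsin\eta_1+\arcsin\eta_2.$$

The number $\sqrt{1-\eta^2}\,e^{i\chi}$ lies within $\eta$ of $1$ whenever $|\chi|\le\arcsin\eta$. By (2), $\xi$ therefore maps the circle into $\Omega$. Remark 2 gives $\rho_*\ge r$. Since $\ln(1/r)\le2/(\kappa^p-1)$, Theorem 1(b) gives the left inequality in (13).

To prove (12), we check the hypotheses of Lemma 2. For the functions (11),

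$$\zeta(z)=\frac{1-\rho/z}{1-\rho z}\cdot\frac{(1-qz)^\alpha e^{2z}}{\tau}.$$

On the circle we have $|a|^2=1/(\tau|\zeta|)$. Put $\omega_0=\sin\vartheta_1/\sin\vartheta_2$ and $\omega=\tau\omega_0$, so that $\omega|a|^2=\omega_0/|\zeta|$.

Let $Q_1',Q_2'$ be the forms obtained by replacing $\eta_i$ with $\sin\vartheta_i$. For $\sigma\in[1,\kappa]$, write $\zeta=s\sigma^2e^{i\chi}$ with $s>0$. Then

$$Q_1'+\frac{\omega_0}{|\zeta|}Q_2'=(\cos^2\vartheta_1+\omega_0s)|\sigma u|^2+\Bigl(1+\frac{\omega_0\cos^2\vartheta_2}{s}\Bigr)|y|^2-2\operatorname{Re}\bigl[(1+\omega_0e^{i\chi})\sigma u\bar y\bigr].$$

As a form in $(\sigma u,y)$, this has a positive diagonal and the determinant

$$\omega_0\bigl(s+\nu^2/s-2\cos\chi-2\sin\vartheta_1\sin\vartheta_2\bigr).$$

Since $s+\nu^2/s\ge2\nu$, the form is nonnegative in each of the cases

$$|\zeta|\le\nu^2/4,\qquad|\zeta|\ge4\kappa^2,\qquad\vartheta\le\chi\le2\pi-\vartheta.\tag{14}$$

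We show that one of these cases occurs at every $z=e^{i\theta}$. By symmetry it suffices to take $0\le\theta\le\pi$. Put $t=\tan(\theta/2)$ and use the identity

$$1-qe^{i\theta}=(1+q)e^{i\theta/2}\bigl(h\cos(\theta/2)-i\sin(\theta/2)\bigr).$$

It also holds with $(\rho,\alpha h/4)$ in place of $(q,h)$.

- If $t\le h$, then $|1-qz|\le3h$, and $|\zeta|\le e^2\nu^2/32<\nu^2/4$.
- If $\theta\ge\alpha/2$, then $|1-qz|^\alpha\ge(\alpha/(2\pi))^\alpha\ge\pi^{-2}$, because $0<\alpha<2$. Hence $|\zeta|\ge300\kappa^2/(e\pi)^2>4\kappa^2$.

For the remaining range, note that the continuous argument of $\zeta$, which vanishes at $\theta=0$ and $\theta=\pi$, is

$$\chi=\vartheta+\Bigl[2\sin\theta-\frac{\vartheta\theta}{\pi}\Bigr]+\Bigl[\alpha\arctan\frac ht-2\arctan\frac{\alpha h}{4t}\Bigr].$$

If $t>h$ and $\theta<\alpha/2$, the first bracket lies in $[0,\alpha]$. The second lies in $[0,\alpha\pi/4]$, since $x/2\le\arctan x\le x$ on $[0,1]$. Thus $\vartheta\le\chi\le\vartheta+\alpha\pi=2\pi-\vartheta$, and (14) is established.

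Next we verify (i). For $\lambda\in[1,\kappa^2]$, the equality $|\zeta|=\lambda$ can occur only in the last range, where $0<\chi<2\pi$. Keeping the modulus fixed, we can therefore deform $\chi(\theta)$ linearly into $\sin\theta$ without passing through $\lambda$. The resulting path runs in the upper half-plane from the left of $\lambda$ to its right. The image of the whole circle thus has winding number $-1$ about $\lambda$. Since $\zeta-\lambda$ has exactly one pole in the disc, it has no zeros there.

Finally we estimate the constants. We have

$$\sin^2\vartheta_i-\eta_i^2\ge c\ell^{-2},\qquad\omega_0^{\pm1}\le C\ell,\qquad c\le|\zeta|\le C\kappa^2\quad(|z|=1).$$

Passing from $Q_i'$ to $Q_i$ adds at least $c\ell^{-2}|u|^2$ to the first form and $c\ell^{-2}|y|^2$ to the second. For $\sigma=0$ we have $Q_1=1$ and $Q_2=0$. Hence (ii) holds with $\gamma=c\ell^{-3}\kappa^{-2}$.

Further, $2/\alpha=p/(1-1/(2\ell))\le p+p/\ell$, so that

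$$1-\rho\ge\alpha h/4\ge c\kappa^{-2/\alpha}\ge c\,e^{-p}\kappa^{-p}.$$

Lemma 2 now gives (12), with $C_0\le C\ell^4\kappa^{p+4}$. The right inequality in (13) follows. ∎

**Remark 3.** The two sides of (13) have the same order for $\varepsilon\le1/(2\kappa)$. In this range, and with $\bar\eta$ fixed, the Chebyshev order $\kappa\ln(1/\varepsilon)$ is attainable if and only if $\eta_1+\eta_2=O(1/\ln\kappa)$. For any fixed $\eta_1,\eta_2<1$, the cost remains polynomial in $\kappa$.

**3.** *Absolute errors* in one routine behave differently: they do not change the exponent.

**Theorem 3.** *Let $(\varphi,\psi)\equiv(0,\delta)$ or $(\varphi,\psi)\equiv(\delta,0)$, where $0\le\delta<\mu$. Then*

$$\frac{\mu-\delta}{L+\mu}\le1-\rho_*\le\frac{2(\mu-\delta)}{L+\mu}.$$

*If $(\varphi,\psi)\equiv(0,\delta)$ with $\delta\ge\mu$, then $\rho_*=1$.*

**Proof.** Let $WAu=\zeta u$ with $u\ne0$, and put $y=Au$. In the first case $y=Ku$, and in the second $K^Ty=\zeta u$. Substituting into (5) shows in both cases that $|\zeta-\sigma^2|\le\delta\sigma$ for some singular value $\sigma$. By (2), $\Omega$ is exactly the union of these discs over $\sigma\in[\mu,L]$. For $\delta\ge\mu$ it contains zero, so $\rho_*=1$.

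Let $\delta<\mu$ and $g(z)=\frac12(L+\mu)-\frac12(L-\mu)z$. The function $\xi(z)=g(z)(g(1/z)-\delta/z)$ maps the unit circle into $\Omega$, as is seen by taking $\sigma=|g(z)|$. It vanishes at $(L-\mu+2\delta)/(L+\mu)$. Remark 2 gives the right inequality.

For the left inequality, put $d=L\sqrt{L^2-\mu^2}$. On $[\mu,L]$ we have $(L^2-\sigma^2)^2/d^2+\sigma^2/L^2\le1$. By the Cauchy–Schwarz inequality,

$$(\sigma^2-L^2)\cos\theta+\delta\sigma\le\sqrt{d^2\cos^2\theta+\delta^2L^2}.$$

Comparing support functions, we see that $\Omega$ lies in the ellipse with foci $L^2\pm d$ and minor semiaxis $\delta L$. The factor (3) is monotone in the set, and for an ellipse the map (6) is a Joukowski map. Hence

$$\rho_*\le\frac{\sqrt{d^2+\delta^2L^2}+\delta L}{L^2+\sqrt{L^4-d^2}}=\frac{\sqrt{L^2-\mu^2+\delta^2}+\delta}{L+\mu}\le\frac{L+\delta}{L+\mu}.\qquad∎$$

## MOTIVATION OF METHODS

Condition 2° includes two customary assumptions. If $F'$ is Lipschitz continuous, as in [1], and $K=F'(x_0)$, it holds with constant $\varphi$ on a small ball containing $x_0$ and the solution. Its relative form is a version of the tangential cone condition [5] with a frozen derivative.

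Condition 3° describes an unmatched transpose. Convergence of stationary iterations with such a transpose is studied in [6], and GMRES variants in [7]; see also [8]. On a linear problem, AB-GMRES [7] minimizes the residual over an affine space containing the iterate (4). Theorem 1 therefore shows that its worst-case asymptotic factor is optimal among all methods.

The two extreme cases were known. With an exact transpose, the optimal cost for linear systems has the order $\kappa\ln(1/\varepsilon)$. This is due to Nemirovsky [9] for deterministic methods and to Dereziński, Epperly and Meyer [10] for randomized ones. Without a transpose, the number of products must grow linearly with $n$ even for $\kappa=1$ [10]. Theorems 1–3 describe the transition between these cases.

The usual acceleration does not give Theorem 2. Chebyshev iteration for $[\mu^2,L^2]$ requires the eigenvalues to lie in an ellipse with minor semiaxis $\mu L$. By (2), this fails for some linear problem once either relative error exceeds $2/\kappa$. Golub and Overton [11] analyse Chebyshev iteration with relative errors. For smooth strongly convex minimization, relative gradient errors are studied in [12–14], and the fully accelerated rate in [14] requires an error $O(1/\kappa)$ in our notation. That class of problems differs from ours.

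The first sum in (4) is essential. Suppose that $\eta_1\eta_2\kappa\ge1$. Take $K=\operatorname{diag}(1,\kappa)$, $x^*=0$ and

$$F(s,t)=(s,\ \kappa t+\eta_1|s|\operatorname{sgn}t),\qquad\operatorname{sgn}0=1.$$

Let $W(s,t)=(0,\kappa t)$ if $|s|\le\eta_2\kappa|t|$, and $W(s,t)=(s,\kappa t)$ otherwise. Both bounds (10) hold, but the first component of $W(F(x))$ is always zero. A method that moves only along such vectors never corrects the first unknown, whatever its step sizes or momentum.

Several tools used above come from earlier work. Iterations built from conformal maps are classical for fixed matrices [2]. Green's functions are used in [15] to bound the cost for a fixed matrix with an angular gap in its spectrum. The extremal measure in Theorem 1(b) follows Nemirovsky [9], and the random rotations are a variant of the block Krylov reduction in [16]. Lemma 1 is an instance of Doyle's scaling criterion [17]. Lemma 2 uses integral quadratic constraints [18], which were applied to iterations in [12].

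In robust control, errors that vary arbitrarily in time normally allow only a constant scaling [19], whereas Lemma 1 supplies a scaling $t(z)$ that depends on the frequency. The new step is to make the algorithm apply that scaling itself, through the filter $a$ between the two routines. This is why nonlinear and varying errors have the same optimal factor as fixed linear errors.

## ASPECTS OF NUMERICAL REALIZATION

As written, (4) stores all previous replies. If its generating functions are rational, the sums can be updated by recurrences. Put $H(t)=(\sum a_jt^j)(\sum b_jt^j)$. The simple iteration has constant $H$, and the heavy ball method has $H(t)=\tau/(1-\beta t)$. We show that little memory is needed, but that stationary recurrences of fixed length cannot improve on the exponent two.

**Theorem 4.** *Let the assumptions of Theorem 2 hold.*

*(a) The bound (12) is attained by a method (4) that stores $O(\ln^2\kappa)$ vectors and uses $O(\ln^2\kappa)$ vector operations per step.*

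*(b) Let $\eta=\max(\eta_1,\eta_2)>0$, and let $H$ be a quotient of polynomials of degree at most $N$. Suppose that (4) has error $O(\rho^k)$, with $0<\rho<1$, on every linear admissible problem. Then, with $J=2N+2$,*

$$1-\rho\le\frac4\eta\,e^{4J}\Bigl(\frac{100J}{\eta}\Bigr)^{4(2J+1)/\eta}\kappa^{-2}.$$

**Proof.** (a) In both formulas (11), replace $a$ by a real rational function $\tilde a$ with $|\tilde a/a-1|\le c'\kappa^{-7}$ on the closed disc. By the estimates in the proof of Theorem 2, the form in (ii) changes by at most $Cc'\ell\kappa^{-3}$. For small $c'$, condition (ii) therefore holds with $\gamma/2$ along the whole segment from $a$ to $\tilde a$. Taking $y=\sigma u$ shows that (ii) excludes $\zeta=\sigma^2$ on the circle. By the argument principle, (i) persists too.

To construct $\tilde a$, replace $e^{-z}$ by its Taylor polynomial of degree $O(\ell)$. For $w=1-qz$ and $\beta=\alpha/2\in[1/(2p),1)$, use

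$$w^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{s^{-\beta}\,ds}{w+s}.$$

The part $s>S$ contributes at most $S^{-\beta}$, so it can be dropped with $\ln S=O(\ell)$. Divide the rest into $[0,1-q]$ and $O(\ell)$ dyadic intervals.

Since $\operatorname{Re}w\ge1-q$, the geometric expansion of $1/(w+s)$ about each midpoint has ratio at most $1/3$. On each interval apply the $j$-point Gauss rule for the weight $s^{-\beta}$. Its weights are positive, and $|w+s|\ge(|w|+s)/\sqrt2$. The total error is therefore at most $C9^{-j}|w|^{-\beta}$, and $j=O(\ell)$ suffices. Each of the resulting $O(\ell^2)$ simple fractions is realized by a one-term recurrence.

(b) Let $1\le\lambda\le\kappa^2$ and $|\xi-\lambda|\le\eta\lambda$. For the two-dimensional problem (2) with eigenvalue $\xi$,

$$\sum_k(x_k-x^*)t^k=\frac{x_0-x^*}{1-t+\xi tH(t)}.$$

The denominator cannot vanish for $|t|<1/\rho$. In particular $H(1)\ne0$. Hence the rational function

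$$g(s)=-\frac{s}{(1-s)H(1-s)}$$

satisfies $g(0)=0$ and $g(1)=\infty$, and it omits all these values $\xi$ in the disc $|s-1|<1/\rho$. Thus $|\lambda/(\lambda-g)|\le1/\eta$ in that disc.

Schwarz's lemma with $\lambda=1$ gives $|g(s)|<1$ for $|s|<s_0:=\eta(1-\rho)/4$. Let $E$ be the set of $s\in(0,1)$ with $1\le|g(s)|\le\kappa^2$. Then $E\subset[s_0,1)$ and

$$2\ln\kappa=\int_E\operatorname{Re}\frac{sg'(s)}{g(s)}\,\frac{ds}{s}.\tag{15}$$

For $s\in E$ choose $\lambda=|g(s)|$. Cauchy's estimate for $\lambda/(\lambda-g)$, on the disc with centre $s$ and radius $s$, gives $|sg'/g|\le4/\eta$.

The function $g$ has at most $J$ nonzero finite zeros and poles $s_j$, counted with multiplicity. Put $\Lambda=100J/\eta$ and $\epsilon_j(s)=\min(s/|s_j|,|s_j|/s)$. Call $s\in E$ *regular* if $s\le1/\Lambda$ and all $\epsilon_j(s)\le1/\Lambda$. The other points of $E$ have measure at most $(2J+1)\ln\Lambda$ with respect to $ds/s$.

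At a regular point, factoring $g$ gives an integer $l$ such that

$$g(se^{i\theta})=g(s)e^{il\theta+v(\theta)},\qquad|v(\theta)|\le\frac{4J}{\Lambda}=\frac\eta{25},\qquad\Bigl|\frac{sg'(s)}{g(s)}-l\Bigr|\le2\sum_j\epsilon_j(s).$$

The arc $|\theta|\le\pi/2-s$ lies in the disc on which $g$ omits the values $\xi$. If $l\ge2$, the argument of $g(s)e^{il\theta}$ comes within $2s\le\eta/50$ of zero modulo $2\pi$ on this arc. There $|g-\lambda|<\eta\lambda$, a contradiction. Hence $l\le1$.

Since $\int_0^\infty\epsilon_j(s)\,ds/s=2$, identity (15) yields

$$2\ln\kappa\le\ln(1/s_0)+4J+\frac4\eta(2J+1)\ln\Lambda.$$

This is the required inequality. ∎

For fixed $\eta>0$, a method (4) with a cost exponent below two therefore needs a degree $N$ of order at least $\ln\kappa/\ln\ln\kappa$.

## NUMERICAL ILLUSTRATION

The table lists the optimal exponent $p$ of Theorem 2. The entries are values of the formula; no computer experiments were made.

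| $\eta$ | 0 | 0.01 | 0.1 | 0.5 | $1/\sqrt2$ | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| Error $\eta$ in one routine | 1 | 1.003 | 1.033 | 6/5 | 4/3 | 1.554 | 1.835 |
| Error $\eta$ in both routines | 1 | 1.006 | 1.068 | 3/2 | 2 | 3.483 | 11.10 |

Thus, even if every reply of both routines is wrong by one half of the exact value's norm, the cost per digit has the order $\kappa^{3/2}$. The Neumann series with exact products has the order $\kappa^2$.

These results assume that the vector operations in (4) are exact, and the constants in (11) have not been optimized. The lower bounds concern large dimensions and methods without exact access to both $K$ and $K^T$. For constant $\varepsilon$, a factor $\ln\kappa$ remains between the two sides of (13). The precise order of the necessary memory is also left open.
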